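# The Negative Coupling Margin of Formation Control with Unknown Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Displacement-based formation control on an undirected graph survives two imperfections taken one at a time: local frames rotated by less than a right angle, and weak negative couplings. This paper determines how much negative coupling is admissible when both are present. The cooperative couplings form a fixed connected undirected graph with $N$ agents and algebraic connectivity $\lambda$, and each frame is misaligned by at most a fixed $\theta\in(0,\pi/2)$. For small sampling intervals, the worst-case admissible negative weight per agent is shown to be $\lambda N^{-\sin^2(\theta/2)}$ up to a factor $O(\ln^2N)$, whereas aligned frames always allow order $\lambda/\ln N$. The sufficient condition holds on $\mathrm{SO}(d)$, with directions and directed negative couplings that vary arbitrarily over agents and time. The matching example is planar, time-invariant and neighbor shared, and it disproves the size-independent range stated by Li, Tang, Fan and Huang. A polynomial loss is also shown to occur on every large bounded-degree expander.

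**Index Terms**—Formation control, misaligned frames, negative couplings, stability margin, expander graphs

## I. Introduction

In displacement-based formation control, each agent steers by a weighted sum of relative position errors. The usual analysis assumes a common orientation and nonnegative weights. Compass errors violate the first assumption, and competitive interactions violate the second.

Misalignment alone is harmless on a fixed connected undirected graph. Ahn, Trinh and Lee [2] proved convergence when every frame is rotated by less than $\pi/2$, and [3] also treats three dimensions. Weak negative weights alone are harmless as well. Their admissible size has been described by effective resistances [4], by the Nyquist criterion [5], and by ergodic coefficients of general stochastic matrices [6], [7].

Li, Tang, Fan and Huang [1] put both phenomena into one model. Their graphs are neighbor shared, the positive weights are at least $\alpha$, and the negative weights of each agent total at most $\beta$ in modulus. Their Theorem 1 states that $\beta<\alpha/2$ and sampling intervals up to $1/(2N)$ guarantee the formation for all rotation angles in $(-\pi/2,\pi/2]$. This is the range of $\beta$ that the ergodic coefficient gives for aligned frames, so misalignment would cost nothing.

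This paper asks for the best possible range. The cooperative graph is taken to be fixed and undirected, so that a failure cannot be caused by misalignment alone. Let $\theta\in(0,\pi/2)$ bound the rotation angles, and put
$$\gamma=\sin^2(\theta/2).$$
The contributions are as follows.

1. For sampling intervals up to $c/\ln N$, the formation is achieved if $\beta\le c\lambda N^{-\gamma}/\ln^2N$ (Theorem 1). Directions and negative couplings may change at every step. The result covers $\mathrm{SO}(3)$, which [1] left for future work.
2. The exponent $\gamma$ cannot be lowered. For every large $N$, a time-invariant network satisfying the assumptions of [1] diverges with $\beta\le C\lambda N^{-\gamma}$ and $\beta\le C\alpha N^{-\gamma}\ln N$ (Theorem 2). Thus [1, Theorem 1] fails for every $\theta>0$. For fixed undirected cooperative graphs, the correct replacement for $\alpha/2$ is $\alpha N^{-\gamma+o(1)}$.
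3. The loss is not confined to special weights. Every large bounded-degree expander is destabilized by a common rotation $\theta$ together with constant competitive weights that are polynomially small in $N$ (Theorem 3).

The closest analytic result is that $\exp(-te^{\mathrm i\theta}L)$ contracts $\ell_p$ for a symmetric Laplacian $L$ when $|1-2/p|\le\cos\theta$ [8]. See [9] for related maximum-norm estimates for discrete Laplacians. For one common angle, this suggests the exponent $1/p=\gamma$. It does not extend to individual time-varying directions, whose transients can be of order larger than $N^{2\gamma}$ (Proposition 2). Theorem 1 instead uses one weighted Euclidean norm for each agent. It combines weighted estimates in the manner of Davies [10], a ground state representation (cf. [11]), and the circle criterion [12]. The example exploits the dependence of Laplacian spectra on $p$ under exponential volume growth [13].

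Section II gives the model, Section III the main results, and Section IV the constructions. Section V concludes, and Section VI contains the technical proofs.

*Notation*: $|\cdot|$ is the Euclidean norm of one agent's vector, and $\|\cdot\|_2$ is that of a stacked vector. An $N\times N$ matrix acts on $(\mathbb R^d)^N$ coordinatewise. $\mathbf 1$ is the all-ones vector, and $e_o$ is a basis vector. The plane is identified with $\mathbb C$. Positive constants $c,C$ depend only on $\theta$, while $K$ may also depend on the cooperative graph. They may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Some preliminaries

A *cooperative graph* is a connected undirected graph on $N\ge3$ vertices with weights $w^{ij}=w^{ji}\ge0$ and $\sum_jw^{ij}\le1$. Its Laplacian is $(Lz)_i=\sum_jw^{ij}(z_i-z_j)$. The eigenvalues of $L$ lie in $[0,2]$, and $\lambda$ denotes the smallest positive one. The graph is *neighbor shared* if any two distinct vertices have a common neighbor different from both.

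Three classical facts are used.

- *Hardy's inequality* [14], in dual form: for real $f_1,\dots,f_n$, one has $\sum_j(f_j-f_n)^2\le4\sum_{j<n}j^2(f_j-f_{j+1})^2$.
- *Blaschke's theorem* [15]: a compact convex planar set of minimal width $W$ contains a disc of radius $W/3$.
- *The three lines theorem*: let $\Phi$ be bounded and continuous on $0\le\operatorname{Re}\zeta\le\pi/2$ and analytic inside. If $|\Phi|\le M_0$ on the left edge and $|\Phi|\le M_1$ on the right edge, then $|\Phi(x)|\le M_0^{1-2x/\pi}M_1^{2x/\pi}$ for $0<x<\pi/2$.

### B. Problem formulation

Agent $i$ has position $p^i_k\in\mathbb R^d$, $d\ge2$, at time $t_k$, where $t_0=0$ and $h_k=t_{k+1}-t_k>0$. Its deviation from the desired position is $\varepsilon^i_k$. The protocol of [1] gives
$$\varepsilon^i_{k+1}=\varepsilon^i_k+h_k(R^i_k)^T\sum_ja^{ij}_k(\varepsilon^j_k-\varepsilon^i_k).$$
Here $a^{ij}_k=w^{ij}-b^{ij}_k$. The competitive weights $b^{ij}_k$ and the unknown rotations $R^i_k\in\mathrm{SO}(d)$ satisfy
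$$b^{ij}_k\ge0,\qquad\sum_jb^{ij}_k\le\beta,\qquad\langle R^i_kv,v\rangle\ge\cos\theta\,|v|^2\quad(v\in\mathbb R^d).\tag{1}$$
The $b^{ij}_k$ need not be symmetric, and they may lie on any pairs. Let $B_k$ be their Laplacian and $\mathcal R_k=\operatorname{blkdiag}\{R^i_k\}$. Then
$$\varepsilon_{k+1}=\varepsilon_k-h_k\mathcal R_k^T(L-B_k)\varepsilon_k.\tag{2}$$

The formation error is $D_k=\max_{i,j}|\varepsilon^i_k-\varepsilon^j_k|$. The *margin* $\beta^*(L,\theta)$ is the supremum of those $\beta$ for which every sufficiently small constant sampling interval gives $D_k\to0$, for all initial states and all sequences satisfying (1).

The usual ergodic coefficient argument gives the following baseline.

**Proposition 1.** Let all $R^i_k=I$ and $h_k=h\le1/2$. Then $D_k\to0$ if $\beta<\lambda/(\ln N+4)$. If the cooperative graph is neighbor shared with edge weights at least $\alpha$, then $\beta<\alpha/2$ also suffices.

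*Proof:* See Appendix A. ∎

## III. Formation Control under Misalignment and Competition

### A. Technical analysis of several weighted norms

Fix $\rho\in(0,\cos\theta]$. The first lemma measures how far $L$ is from self-adjoint after a change of weight.

**Lemma 1.** Let $g\in\mathbb R^N$ be positive and $z\in\mathbb C^N$. Put
$$f_i=g_i^{\rho/2}z_i,\qquad q=\sum_ig_i^\rho(Lz)_i\bar z_i,\qquad G=\sum_i\frac{(Lg)_i}{g_i}|f_i|^2.$$
Then
$$|\operatorname{Im}q|\le\frac{\rho}{\sqrt{1-\rho^2}}\Big(\operatorname{Re}q-\frac G2\Big),\qquad\operatorname{Re}q\ge(1-\rho)\langle Lf,f\rangle+\frac{\rho G}2.\tag{3}$$

*Proof:* See Appendix B. ∎

Now fix $\sigma\in(0,1]$ and an agent $o$, and define
$$M=L+\sigma I,\qquad g=\mathbf 1+N\sigma M^{-1}e_o,\qquad\|z\|_o^2=\sum_ig_i^\rho|z_i|^2.$$
The matrix $\sigma M^{-1}$ is symmetric and stochastic. Therefore
$$g_i\ge1,\qquad\sum_ig_i^\rho\le\sum_ig_i=2N,\qquad Mg=\sigma\mathbf 1+N\sigma e_o.\tag{4}$$

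**Lemma 2.** For every $z\in\mathbb C^N$:

- (a) $|\operatorname{Im}\langle Mz,z\rangle_o|\le\rho\|Mz\|_o\|z\|_o$.
- (b) $\sigma\|z\|_o\le2\|Mz\|_o$ and $|z_o|^2\le\big(2/(N\sigma)\big)^\rho\|Mz\|_o^\rho\|z\|_o^{2-\rho}$.
- (c) $\lambda\|z\|_o\le(1-\rho)^{-1}\|Mz\|_o+2\lambda\|z\|_2$.
- (d) $\|Lz\|_o\le3\|z\|_o$.

*Proof:* See Appendix C. ∎

Parts (c) and (d) extend coordinatewise to $(\mathbb R^d)^N$. Write $\|\xi\|_{o,T}^2=\int_0^T\|\xi(t)\|_o^2\,dt$, define $\|\xi\|_{2,T}$ likewise, and put $\kappa=1/\cos\theta$.

**Lemma 3.** Let $\xi:[0,T]\to(\mathbb R^d)^N$ be Lipschitz, and let $v=\kappa\dot\xi+M\xi$. Then
$$\max\{\kappa\|\dot\xi\|_{o,T},\|M\xi\|_{o,T}\}\le\frac{\|v\|_{o,T}}{\sqrt{1-\rho^2}}+K\|\xi(0)\|_2,\tag{5}$$
$$|\xi^o(T)|\le CN^{-\rho/2}\sigma^{-1/2}\|v\|_{o,T}+K\|\xi(0)\|_2.\tag{6}$$
Here $K$ may depend on $\rho$ and $\sigma$, but not on $T$.

*Proof:* See Appendix D. ∎

*Remark 1.* A disturbance of unit size at every agent has weighted norm of order $N^{1/2}$, and (6) recovers a factor $N^{-\rho/2}$. Estimate (5) absorbs the rotations as long as $\rho<\cos\theta$. This produces the exponent $(1-\cos\theta)/2=\gamma$.

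### B. The convergence of formation control

**Theorem 1.** For each $\theta\in(0,\pi/2)$ there is $c>0$ with the following property. For any cooperative graph and any $d\ge2$, suppose that (1) holds and
$$h_k\le\frac c{\ln N},\qquad\beta\le\frac{c\,\lambda N^{-\gamma}}{\ln^2N}.$$
Then every solution of (2) satisfies $D_k\le Ke^{-c\lambda t_k/\ln N}D_0$.

*Proof:* Choose
$$\rho=\Big(1-\frac1{2\ln N}\Big)\cos\theta,\qquad\delta=\frac{\cos^2\theta}{8\ln N},\qquad\sigma=\frac{\sin\theta\,(1-\cos\theta)}6\,\delta\lambda.$$
Since $\cos^2\theta-\rho^2\ge4\delta$, one has
$$\sqrt{1-\rho^2}\ge\sin\theta+2\delta.\tag{7}$$
Also $N^{(1-\rho)/2}\le2N^\gamma$. Take $c$ small enough that $h_k\le\delta/3$.

Interpolate $\varepsilon_k$ linearly in time. Let a bar denote the replacement of every agent's vector by the mean over all agents. Put $x=\varepsilon-\bar\varepsilon$ and $y=\dot\varepsilon$. On $[t_k,t_{k+1})$ put $\tau=t-t_k$, $\mathcal R=\mathcal R_k$ and $u=B_k\varepsilon_k$. Then (2) becomes
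$$Lx=(\tau L-\mathcal R)y+u.\tag{8}$$

Fix $T$ and define
$$X(T)=\max_{t\le T}\max_ie^{\sigma t/2}|x^i(t)|,\qquad U=\beta X(T)\sqrt{N/\sigma}\,e^{\sigma T/2}.$$
For $t\le T$, (1) gives $|u^i(t)|\le2\beta X(T)e^{-\sigma t_k/2}\le3\beta X(T)e^{-\sigma t/2}$. By (4), for every $o$,
$$\|e^{\sigma t}u\|_{2,T}\le\|e^{\sigma t}u\|_{o,T}\le CU.\tag{9}$$

*Step I: The unweighted estimate.* As in [2], consider $E=\langle Lx,x\rangle$. From (8),
$$\dot E=2\langle Lx,y\rangle\le(4h_k-2\cos\theta)\|y\|_2^2+2\|u\|_2\|y\|_2\le-\cos\theta\,\|y\|_2^2+2\kappa\|u\|_2^2.$$
Also $\lambda\|x\|_2\le\|Lx\|_2\le2\|y\|_2+\|u\|_2$, so $\lambda E\le8\|y\|_2^2+2\|u\|_2^2$. Since $\sigma/\lambda\le(\cos\theta)/48$,
$$\frac d{dt}\big(e^{2\sigma t}E\big)\le e^{2\sigma t}\Big(-\frac{\cos\theta}2\|y\|_2^2+3\kappa\|u\|_2^2\Big).$$
Integration, (9) and the bound on $\lambda\|x\|_2$ yield
$$\|e^{\sigma t}y\|_{2,T}+\lambda\|e^{\sigma t}x\|_{2,T}\le CU+KD_0.\tag{10}$$

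*Step II: The weighted estimate.* Fix $o$. Put $\xi=e^{\sigma t}x$ and $v=\kappa\dot\xi+M\xi$. Substituting $e^{\sigma t}y=\dot\xi-\sigma\xi+e^{\sigma t}\bar y$ into (8) gives
$$v=(\kappa I-\mathcal R+\tau L)\dot\xi+\sigma(I+\mathcal R-\tau L)\xi+e^{\sigma t}(u-\mathcal R\bar y).$$
By (1), $|(\kappa I-R^i_k)p|^2\le(\kappa^2-1)|p|^2=\kappa^2\sin^2\theta\,|p|^2$ for $p\in\mathbb R^d$. This bound holds agent by agent, so it holds in the weighted norm. Moreover, $\|\tau L\|_o\le\delta$ by Lemma 2(d), and $\|\bar y\|_o\le\sqrt2\|y\|_2$ by (4). With (9) and (10),
$$\|v\|_{o,T}\le(\sin\theta+\delta)\kappa\|\dot\xi\|_{o,T}+3\sigma\|\xi\|_{o,T}+CU+KD_0.$$
By (5) and (7), the first term is at most $(1-\delta)\|v\|_{o,T}+KD_0$. By Lemma 2(c), (5), (10) and the choice of $\sigma$,
$$3\sigma\|\xi\|_{o,T}\le\frac{3\sigma\|v\|_{o,T}}{\lambda(1-\rho)\sqrt{1-\rho^2}}+CU+KD_0\le\frac\delta2\|v\|_{o,T}+CU+KD_0.$$
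Hence $\|v\|_{o,T}\le CU/\delta+KD_0$.

*Step III: Closing the loop.* Inserting the last bound into (6) gives
$$e^{\sigma T/2}|x^o(T)|\le\frac{C\beta N^{(1-\rho)/2}}{\delta\sigma}X(T)+KD_0\le\frac{C\beta N^\gamma\ln^2N}\lambda X(T)+KD_0.$$
For small $c$, the coefficient of $X(T)$ is at most $1/2$. The estimate holds for every $o$ and $T$, and $X$ is nondecreasing. Thus $X(T)\le X(T)/2+KD_0$, and so $D_k\le Ke^{-\sigma t_k/2}D_0$. ∎

### C. The limits of formation control

The next two theorems use one constant planar rotation for all agents. They apply in every dimension $d\ge2$ by restriction to a plane.

**Theorem 2.** Fix $\theta\in(0,\pi/2)$. For every sufficiently large $N$, there are a cooperative graph, constant competitive weights and $\alpha>0$ such that:

1. The cooperative graph is neighbor shared, its edge weights are at least $\alpha$, and its weighted degrees are at most $1/2$. No pair carries both kinds of weight.
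2. $\beta\le C\lambda N^{-\gamma}$ and $\beta\le C\alpha N^{-\gamma}\ln N$.
3. If every frame is rotated by $\theta$, then for any sampling intervals some solution has $D_0>0$ and $D_{k+1}\ge(1+\alpha h_k)D_k$ for all $k$.

*Proof:* See Section IV-A. ∎

**Corollary 1.** Fix $\theta\in(0,\pi/2)$. For large $N$, the infimum over cooperative graphs on $N$ vertices satisfies
$$\frac{cN^{-\gamma}}{\ln^2N}\le\inf_L\frac{\beta^*(L,\theta)}\lambda\le CN^{-\gamma}.$$
Over neighbor-shared cooperative graphs, with $\alpha$ the smallest edge weight,
$$\frac{cN^{-\gamma}}{\ln^2N}\le\inf_L\frac{\beta^*(L,\theta)}\alpha\le CN^{-\gamma}\ln N.$$

*Proof:* By Theorems 1 and 2, it remains to check that $\lambda\ge\alpha$ in the neighbor-shared case. Let $Lf=\lambda f$ with $f$ real and nonzero. Let $f$ be largest at $p$ and smallest at $q$, and let $i$ be a common neighbor. Then
$$\lambda(f_p-f_q)=(Lf)_p-(Lf)_q\ge\alpha(f_p-f_i)+\alpha(f_i-f_q)=\alpha(f_p-f_q).\qquad∎$$

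*Remark 2.* For large $N$, the network of Theorem 2 has $\beta<\alpha/2$. With $h_k=1/(2N)$, it meets the conditions of [1] on graphs, weights, angles and sampling. It therefore contradicts the norm bound in Lemma 6 of [1] and the convergence theorem derived from it. By Proposition 1 and Theorem 1, the same network converges if either the misalignment or the competition is removed.

The extremal network has very unequal weights. The next result shows that a polynomial loss occurs on every sparse, well-connected graph.

**Theorem 3.** Fix $\theta\in(0,\pi/2)$, $\Delta\ge2$ and $\lambda_0>0$. There is $\gamma'>0$ such that the following holds for all sufficiently large $N$. Take any cooperative graph with $\lambda\ge\lambda_0$ and at most $\Delta$ neighbors per agent, and rotate every frame by $\theta$. Then there are constant competitive weights, with $0<\beta\le N^{-\gamma'}$, such that for any sampling intervals some solution has $D_0>0$ and $D_{k+1}\ge(1+h_k\beta\cos\theta)D_k$.

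*Proof:* *Step I: A large transfer function.* Fix an agent $o$ and put $r=\lfloor\log_\Delta(N/2)\rfloor$. Let $u$ be the indicator vector of the agents at graph distance at least $r$ from $o$. At most $\Delta^r\le N/2$ agents are closer, so the mean of $u$ lies in $[1/2,1]$. Define
$$F(s)=s\,e_o^T(sI+L)^{-1}u.$$
This rational function has only negative real poles and vanishes at infinity. Its value at $0$ is the mean of $u$.

Let $s>0$. In the expansion $s(sI+L)^{-1}=\sum_{j\ge0}s(1+s)^{-j-1}(I-L)^j$, the matrix $I-L$ is stochastic, and the terms with $j<r$ contribute nothing to $F$. On the other hand, $F(s)=\int_0^\infty se^{-st}e_o^Te^{-tL}u\,dt$. Here $e_o^Te^{-tL}u$ is nonnegative, and it is at least $1/2-\sqrt Ne^{-\lambda t}\ge1/4$ for $t\ge t_*=(\ln N)/\lambda_0$. Therefore
$$\tfrac14e^{-st_*}\le F(s)\le(1+s)^{-r}\qquad(s>0).\tag{11}$$

Let $\Lambda$ be the maximum of $|F|$ on the sector $|\arg s|\le\pi/2+\theta$. The map $\zeta\mapsto(\sin\zeta)^{1+2\theta/\pi}$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into this sector, and its right edge into $[1,\infty)$. The three lines theorem and (11) give
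$$\tfrac14\exp\big(-t_*x^{1+2\theta/\pi}\big)\le\Lambda^{1-2x/\pi}\,2^{-2xr/\pi}\qquad(0<x<\pi/2).$$
Because $\theta>0$, one can fix $x$ so small that
$$3\gamma':=\frac{x\ln2}{\pi\ln\Delta}-\frac{x^{1+2\theta/\pi}}{\lambda_0}>0.$$
For large $N$ one has $r\ge\ln N/(2\ln\Delta)$, and hence $\Lambda\ge N^{2\gamma'}$.

*Step II: The competitive weights.* By the maximum principle and conjugation symmetry, $\Lambda$ is attained at some $s\ne0$ with $\arg s=\pi/2+\theta$. Also $|s|<4$, since $\|L\|_\infty\le2$ gives $|F(s)|\le2$ otherwise. Put $z=s(sI+L)^{-1}u$, so that
$$Lz=s(u-z).\tag{12}$$
The vectors $z$ and $u$ have the same mean, and $|z_o|=\Lambda$. Thus the polygon $\mathcal P=\operatorname{conv}\{z_i\}$ has diameter at least $\Lambda-1$.

Let $W$ be the minimal width of $\mathcal P$, and write $\operatorname{osc}$ for maximum minus minimum. Choose $\psi$ such that $e^{\mathrm i\psi}z=z'+\mathrm iz''$, with $z',z''$ real and $\operatorname{osc}z'=W$. Then $\operatorname{osc}z''\ge W$, and so $\operatorname{osc}z''\ge(\Lambda-1)/2$. From (12),
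$$(\operatorname{Im}s)z''=Lz'+(\operatorname{Re}s)z'-\operatorname{Re}(e^{\mathrm i\psi}s)u.$$
Taking oscillations gives $|s|\cos\theta\,(\Lambda-1)/2\le6W+|s|$. For large $N$, it follows that $W>0$ and
$$\beta:=3|s|/W\le C/\Lambda\le N^{-\gamma'}.$$

By Blaschke's theorem, $\mathcal P$ contains a disc of radius $|s|/\beta$ with some center $m$. Write $m-su_i/\beta$ as a convex combination $\sum_j\pi^{ij}z_j$, and set $b^{ij}=\beta\pi^{ij}$ for $j\ne i$. Then $Bz=\beta(z-m\mathbf 1)+su$, and (12) gives
$$(L-B)z=-(s+\beta)z+\beta m\mathbf 1.$$
Starting from $\varepsilon_0=z$, step $k$ multiplies every difference $\varepsilon^i-\varepsilon^j$ by $1+h_ke^{-\mathrm i\theta}(s+\beta)$. This number has real part $1+h_k\beta\cos\theta$. ∎

## IV. Examples

### A. The extremal network: proof of Theorem 2

*Step I: The graph.* Write $N=6n+r$ with $2\le r\le7$, and put $\chi=1/\ln N$. There are three identical arms and $r$ hubs. The weights below will be rescaled at the end.

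- Each arm contains a path $1,\dots,n$ whose edge $\{j,j+1\}$ has weight $j(j+1)$. Vertex $1$ is called the *tip*.
- Each arm also has $n$ *terminals*, joined to its vertex $n$ with weight $1$.
- Each hub is joined to every terminal with weight $1$, and to every other vertex with weight $\chi$.

Let $\hat L$ be the Laplacian. There are at least two hubs, each adjacent to all other vertices, so the graph is neighbor shared. For large $n$, all weighted degrees are at most $2n^2$.

To bound the connectivity, let a real vector $f$ vanish at the first hub. Let $E_1,\dots,E_4$ be the contributions to $\langle\hat Lf,f\rangle$ of, respectively, the path edges, the edges from terminals to paths, those from terminals to the first hub, and those from terminals to the other hubs.

The terminals contribute $E_3$ to $\|f\|_2^2$. The sum of $nf_n^2$ over the arms is at most $2E_2+2E_3$. By Hardy's inequality, the paths therefore contribute at most $8E_1+4E_2+4E_3$. The other hubs contribute at most $(2E_4+12E_3)/(3n)$. Hence $\|f\|_2^2\le8\langle\hat Lf,f\rangle$. Subtracting the mean does not increase $\|f\|_2$, so the algebraic connectivity of $\hat L$ is at least $1/8$.

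*Step II: A decaying wave.* Put
$$\nu_0=\frac{1-e^{2\mathrm i\theta}}4,\qquad\mu=\nu_0-\frac\chi{\cos\theta},\qquad\nu=\mu-r\chi.$$
Since $e^{-\mathrm i\theta}\nu_0=-\frac{\mathrm i}2\sin\theta$, one has $\operatorname{Re}(e^{-\mathrm i\theta}\mu)=-\chi$. Define
$$z_1=1,\qquad m_j=\frac{z_1+\dots+z_j}j,\qquad z_{j+1}=z_j-\frac{\nu m_j}{j+1}.\tag{13}$$
Then, for $j\ge2$,
$$\begin{bmatrix}z_j\\m_j\end{bmatrix}=\left(I+\frac1j\begin{bmatrix}0&-\nu\\1&-1\end{bmatrix}+\frac1{j^2}\begin{bmatrix}0&0\\0&-\nu\end{bmatrix}\right)\begin{bmatrix}z_{j-1}\\m_{j-1}\end{bmatrix}.$$
At $\nu=\nu_0$, the coefficient of $1/j$ has the distinct eigenvalues $(-1\pm e^{\mathrm i\theta})/2$. Their real parts are at most $-\gamma$. Use the maximum norm in this fixed eigenbasis. As $|\nu-\nu_0|\le C\chi$, the $j$-th matrix has norm at most $1-\gamma/j+C\chi/j+C/j^2$. Multiplying these bounds and using $\chi\ln n\le1$ yields
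$$|z_n|+|m_n|\le CN^{-\gamma}.\tag{14}$$

Let $z_*=z_n-\nu m_n$, and label the arms by the three cube roots of unity $\phi$. Define $Z\in\mathbb C^N$ to be $\phi z_j$ at vertex $j$ of arm $\phi$, $\phi z_*$ at its terminals, and $0$ at the hubs. By construction,
$$j(j+1)(z_j-z_{j+1})=\nu jm_j,\qquad n(z_n-z_*)=\nu nm_n.$$
Taking successive differences and adding the hub edges shows that $(\hat LZ)_i=(\nu+r\chi)Z_i=\mu Z_i$ at every path vertex. The equation $(\hat LZ)_i=\mu Z_i$ also holds at the hubs, since the cube roots sum to zero.

Thus the residual $Y=\hat LZ-\mu Z$ is supported on the terminals, where it equals $\phi\big((1+r-\mu)z_*-z_n\big)$. By (14), one can choose $\hat\beta=CN^{-\gamma}$ with $|Y_i|\le\hat\beta/4$. Also $|z_*|\le1/4$ for large $N$.

*Step III: The competitive weights.* The values of $Z$ at the three tips form a triangle containing the disc of radius $1/2$ about $0$. For each terminal $i$, the point $Z_i-Y_i/\hat\beta$ is therefore a convex combination of these values. Give $i$ competitive weights on the three tips equal to $\hat\beta$ times the coefficients. These pairs are not cooperative edges. The resulting Laplacian satisfies $\hat BZ=Y$, that is,
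$$(\hat L-\hat B)Z=\mu Z.$$

Finally divide all weights by $4n^2$, and put $\alpha=\chi/(4n^2)$. Statement 1 holds. Since $\lambda\ge1/(32n^2)$, one has $\beta=\hat\beta/(4n^2)\le8\hat\beta\lambda$ and $\beta=\hat\beta\alpha\ln N$, which is statement 2. Starting from $\varepsilon_0=Z$, step $k$ multiplies the state by $1-h_ke^{-\mathrm i\theta}\mu/(4n^2)$. Its real part is $1+\alpha h_k$, which proves statement 3. ∎

### B. Transients do not determine the margin

A natural route to Theorem 1 would be to bound the transients at $\beta=0$ by $N^{\gamma+o(1)}$ and then perturb. No such bound holds, because the next exponent satisfies $\log_2\kappa>\ln\kappa\ge1-\cos\theta=2\gamma$.

**Proposition 2.** Let $\theta\in(0,\pi/2)$, $N=2^m$ with $m\ge2$, $\beta=0$ and $h_k=h$. There are a cooperative graph, time-varying planar rotations satisfying (1), and a solution with $D_0>0$ and $\sup_kD_k\ge cN^{\log_2\kappa}D_0$.

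*Proof:* Index the agents by $x\in\{\pm1\}^m$. Let $L_j$ be the Laplacian of the matching that flips $x_j$, and take $L=\sum_j\chi^jL_j$ with $\chi>0$ small. Start from $\varepsilon^x_0=\exp(-\mathrm i\theta\sum_jx_j)$. Stage $j=1,\dots,m-1$ lasts $\lfloor\tau/(h\chi^j)\rfloor$ steps, during which agent $x$ is rotated by $x_j\theta$.

Let $\Pi_j$ average over $x_1,\dots,x_j$. In stage $j$, $\Pi_{j-1}$ commutes with the update and annihilates $L_1,\dots,L_{j-1}$. As $\chi\to0$, this stage therefore acts on $\Pi_{j-1}\varepsilon$ by $\exp(-\tau\mathcal R^TL_j)$. On each matched pair, this flow conserves $e^{\mathrm i\theta}z_++e^{-\mathrm i\theta}z_-$ and damps $z_+-z_-$ at rate $2\cos\theta$. As $\tau\to\infty$, it replaces the factor $e^{-\mathrm i\theta x_j}$ by $\kappa$.

By induction, the final value of $\Pi_{m-1}\varepsilon$ can be made arbitrarily close to $\kappa^{m-1}e^{-\mathrm i\theta x_m}$, whose diameter is $2\kappa^{m-1}\sin\theta$. Averaging does not increase the diameter, and $D_0\le2$. ∎

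## V. Conclusion

For protocol (2) on a fixed undirected cooperative graph with small sampling intervals, misalignment by at most $\theta\in(0,\pi/2)$ reduces the worst-case negative coupling margin to $\lambda N^{-\sin^2(\theta/2)+o(1)}$. One common constant planar rotation already attains this exponent. Individual time-varying rotations in any dimension do not worsen it. Every large bounded-degree expander suffers a polynomial loss. The logarithmic gaps in Corollary 1 remain open, and Theorem 1 does not cover directed or switching cooperative graphs.

## VI. Appendices

### Appendix A: Proof of Proposition 1

Let $P=I-hL$, and let $\eta_k=\frac12\max_{p,q}\|P^k(e_p-e_q)\|_1$ be the ergodic coefficient of $P^k$. The matrix $P^k$ multiplies diameters by at most $\eta_k$, and $B_k$ multiplies them by at most $2\beta$. Variation of constants gives
$$D_k\le\eta_kD_0+2\beta h\sum_{j<k}\eta_{k-1-j}D_j.$$
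Summing over $k$ shows that $\sum_kD_k<\infty$ whenever $2\beta h\sum_k\eta_k<1$.

Now $\eta_k\le\min\{1,\sqrt Ne^{-\lambda hk}\}$, so
$$h\sum_k\eta_k\le h+\frac{\frac12\ln N+1}\lambda\le\frac{\ln N+4}{2\lambda}.$$
In the neighbor-shared case, any two rows of $P$ overlap in mass at least $h\alpha$. Then $\eta_k\le(1-h\alpha)^k$ and $h\sum_k\eta_k\le1/\alpha$. ∎

### Appendix B: Proof of Lemma 1

The quantities $q$, $G$ and $\langle Lf,f\rangle$ are linear in the edge weights. It suffices to treat one edge $\{i,j\}$ of weight $1$. Write $g_i/g_j=e^{2t}$, $f_i\bar f_j=re^{\mathrm i\psi}$ with $r\ge0$, and $S=|f_i|^2+|f_j|^2$. Then
$$q=S-2r\cosh(\rho t)\cos\psi+2\mathrm ir\sinh(\rho t)\sin\psi,$$
$$S-G/2=\cosh t\,\big(e^{-t}|f_i|^2+e^t|f_j|^2\big)\ge2r\cosh t.$$
The Cauchy–Schwarz inequality and $|\sinh(\rho t)|\le\rho|\sinh t|$ give
$$\cosh(\rho t)\cos\psi+\frac{\sqrt{1-\rho^2}}\rho|\sinh(\rho t)\sin\psi|\le\sqrt{1+\frac{\sinh^2(\rho t)}{\rho^2}}\le\cosh t.$$
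This proves the first inequality in (3). For the second,
$$\operatorname{Re}q-(1-\rho)|f_i-f_j|^2-\frac{\rho G}2=\rho\Big(S-\frac G2\Big)-2r\big(\cosh(\rho t)-1+\rho\big)\cos\psi.$$
The right side is at least $2r\big(\rho\cosh t+1-\rho-\cosh(\rho t)\big)$, which is nonnegative by convexity of $\cosh$. ∎

### Appendix C: Proof of Lemma 2

Put $Q=\langle Mz,z\rangle_o=q+\sigma\|z\|_o^2$. By (4), $G\ge N\sigma g_o^{\rho-1}|z_o|^2-\sigma\|z\|_o^2$. Therefore
$$\operatorname{Re}Q\ge\Big(\operatorname{Re}q-\frac G2\Big)+\frac\sigma2\|z\|_o^2+\frac{N\sigma}2g_o^{\rho-1}|z_o|^2.\tag{15}$$
All three terms are nonnegative by (3), and $|Q|\le\|Mz\|_o\|z\|_o$.

(a) By (3) and (15), $\sqrt{1-\rho^2}\,|\operatorname{Im}Q|\le\rho\operatorname{Re}Q$. Hence $|\operatorname{Im}Q|\le\rho|Q|$.

(b) The second term of (15) gives the first claim. For the other, use
$$\tfrac12N\sigma g_o^{\rho-1}|z_o|^2\le\|Mz\|_o\|z\|_o,\qquad g_o^\rho|z_o|^2\le\|z\|_o^2.$$
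Raise these to the powers $\rho$ and $1-\rho$ and multiply. The powers of $g_o$ cancel.

(c) The second inequality in (3) and $G\ge-\sigma\|z\|_o^2$ give
$$\operatorname{Re}Q\ge(1-\rho)\langle Lf,f\rangle\ge(1-\rho)\lambda\Big(\|z\|_o^2-\frac1N\Big|\sum_if_i\Big|^2\Big).$$
By (4), $|\sum_if_i|^2\le2N\|z\|_2^2\le2N\|z\|_2\|z\|_o$. Dividing by $\|z\|_o$ proves the claim.

(d) The matrix $P=I-L$ is symmetric and stochastic, and $Pg\le2g$ by (4). Two applications of Jensen's inequality give
$$\|Pz\|_o^2\le\sum_j|z_j|^2\sum_iP_{ji}g_i^\rho\le\sum_j|z_j|^2(Pg)_j^\rho\le2\|z\|_o^2.$$
Hence $\|L\|_o\le1+\sqrt2$. ∎

### Appendix D: Proof of Lemma 3

The free response $e^{-tM/\kappa}\xi(0)$ decays exponentially and accounts for the terms $K\|\xi(0)\|_2$. So assume $\xi(0)=0$. It suffices to treat one spatial coordinate and then sum squares.

Extend $v$ by zero outside $[0,T]$, and extend $\xi$ as the causal solution of $\kappa\dot\xi+M\xi=v$. The Fourier transforms satisfy $\hat v=(\mathrm i\kappa\omega+M)\hat\xi$. Put $A_1=\kappa|\omega|\|\hat\xi\|_o$ and $A_2=\|M\hat\xi\|_o$. By Lemma 2(a),
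$$\|\hat v\|_o^2\ge A_1^2+A_2^2-2\rho A_1A_2\ge(1-\rho^2)\max\{A_1,A_2\}^2.$$
Plancherel's theorem gives (5).

Since $\rho\le\cos\theta$, the same inequality and Lemma 2(b) give $(|\omega|+\sigma)\|\hat\xi\|_o\le C\|\hat v\|_o$, and then
$$|\hat\xi^o(\omega)|^2\le C(N\sigma)^{-\rho}(|\omega|+\sigma)^{\rho-2}\|\hat v(\omega)\|_o^2.$$
Finally, $\int_{\mathbb R}(|\omega|+\sigma)^{\rho-2}d\omega=2\sigma^{\rho-1}/(1-\rho)$. Fourier inversion and the Cauchy–Schwarz inequality yield (6). ∎
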